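# Minimax Risk of Count-Stratified Regression for Zero-Truncated Recurrent Events

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how finely a Cox model for recurrent events can be stratified by the number of past events when subjects are observed only within a calendar window. We consider zero-truncated records with census information, discrete covariates that include an indicator, log-intensities that are uniformly bounded together with $\nu$ derivatives, and ages beyond the window length. We bound the minimax risk for a time-varying coefficient from above and below, simultaneously in the population size $n$, the number of strata $K$ and the event rate. At a fixed event rate and with $K/(\log n/\log\log n)\to\kappa$, the risk is $n^{-\alpha(1-\kappa)_++o(1)}$, where $\alpha=\nu/(2\nu+1)$. If the count is not capped, no polynomial rate is uniformly attainable, even for the coefficient of the first event. For sufficiently rare events the minimax risk is then $\exp\{-\Theta(\log n/\log\log n)\}$. The lower bounds hold with a complete census, in every neighbourhood of a homogeneous Poisson model, and when an event is known never to lower the intensity.

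*Keywords:* Conditional intensity function; Minimax lower bound; Partially known stratification; Prentice–Williams–Peterson model; Supplementary information.

## 1 Introduction

This study is prompted by the analysis of mental health-related emergency department (MHED) visits in Chen, Hu, Rosychuk, and Zeng (2025). Their records cover seven calendar years, while the ages of interest span eighteen. Children without a visit are absent from the records, and visits made before the extraction window are unknown. Following Hu and Lawless (1996) and Xiong, Hu, and Rosychuk (2024), they handle the first difficulty with census counts. They handle the second with a Cox model that depends on the past only through a stratum, whose indicator they replace by a conditional probability.

Their Proposition 1 concerns finitely many strata and a fixed parameter. It states asymptotic normality of the estimated time-varying coefficients on the scale $(nh)^{-1/2}$, with a bandwidth $h=o(n^{-1/2})$. They offer two examples of stratification. One separates the first event from all later ones and is used in their data analysis. The other gives each event number its own stratum, as in Prentice, Williams, and Peterson (1981). We ask how far any estimator can go from the first example towards the second.

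Several authors have considered related problems. Chen, Hu, and Rosychuk (2025) obtained root-$n$ asymptotics for constant coefficients and finitely many strata. Chen, Hu, and Rosychuk (2026) applied the two-stratum model across pandemic periods. Navarro et al. (2017) examined the consequences of ignoring earlier episodes, Hernández-Herrera, Moriña, and Navarro (2022) imputed their number, and Lee and Gørgens (2017) integrated missing history out by simulated likelihood. We know of no earlier lower bound that quantifies the cost of a hidden count as the stratification is refined.

We find that this cost is factorial. With $K$ strata, the effective sample size in the worst case is $n/K!$, up to factors exponential in $K$. This applies to the first stratum as well, although it may contain almost everyone. The order $\log n/\log\log n$ also arises in estimating Poisson mixing densities, and zeros of a transform are a familiar obstacle in deconvolution; see Roueff and Rydén (2005) for both. Here the distribution of the hidden count is generated by the model itself, and a whole event path is observed. Our example must therefore cancel infinitely many terms of the likelihood, on all paths at once.

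Section 2 gives the notation and conditions. Section 3 presents an estimator and the risk bounds. Section 4 constructs the example behind the lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Notation and Modeling

Let $N_i(t)$ count the events of subject $i$ up to age $t\in[0,A]$, with $N_i(0)=0$. Let $Z_i\in\mathcal Z$ be the covariates and $B_i$ the birthdate. For $K\in\{2,3,\dots,\infty\}$, define the stratum
$$S_i(t)=\min\{N_i(t-)+1,\,K\}.$$
The two examples above are $K=2$ and $K=\infty$. When $S_i(t)=s$ and $Z_i=z$, the conditional intensity is
$$\lambda_s(t\mid z)=\lambda_{0s}(t)\exp\{\beta_s(t)'z\}.\tag{1}$$

The extraction window $[W_L,W_R]$ has length $w<A$. Subject $i$ is observed over the ages $(C_{L_i},C_{R_i}]$, where $C_{L_i}=\max(0,W_L-B_i)$ and $C_{R_i}=\min(A,W_R-B_i)$. Of the $n$ subjects, only those with an event in this interval are recorded. Their covariates, birthdates and observed event times form the zero-truncated data $\mathcal Q_1$.

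Fix an integer $\nu\ge1$ and a constant $L>0$. Write $\|\phi\|_{C^\nu}=\max_{0\le i\le\nu}\sup|\phi^{(i)}|$ and $\alpha=\nu/(2\nu+1)$. Our conditions are as follows.

**I.** The triples $\{N_i(\cdot),Z_i,B_i\}$ are independent and identically distributed, and $N_i(\cdot)$ is independent of $B_i$ given $Z_i$. The law of $(Z,B)$ is fixed, and $P(Z=z,\ W_L-B\in I)>0$ for every $z\in\mathcal Z$ and every nonempty open interval $I\subset(-w,A)$.

**II.** The set $\mathcal Z$ is finite and lies in no affine hyperplane. The first covariate is a 0/1 indicator.

**III.** For a given event rate $\mu\in(0,1]$, we have $\|\log\{\lambda_s(\cdot\mid z)/\mu\}\|_{C^\nu}\le L$ for all $s$ and $z$.

Let $\Theta_K$ be the set of parameters of Model (1) satisfying Condition III. Let $\Theta_K^\uparrow$ be the subset on which $\lambda_s(t\mid z)$ is non-decreasing in $s$. For a stratum $s$ and an age $a$, define
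$$\mathcal R_n=\inf_{\hat\beta}\ \sup_{\Theta_K}E|\hat\beta-\beta_s(a)|,$$
and define $\mathcal R_n^\uparrow$ in the same way over $\Theta_K^\uparrow$. The estimator may use $\mathcal Q_1$ and a *complete census*, meaning $(Z_i,B_i)$ for all $n$ subjects.

Our upper bounds need less. The *cohort* of an age interval shorter than $w$ consists of the subjects with a given $z$ whose windows contain that interval. Our estimators use the census only through the sizes of finitely many cohorts.

Throughout, $c$ and $C$ are positive constants that depend only on $A,w,a,L,\nu$ and the law of $(Z,B)$. They may change from line to line. They never depend on $n,K,\mu,s$ or a running index.

For a fixed $z$, write $q_k(t)=\lambda_{\min(k+1,K)}(t\mid z)$ for the intensity after exactly $k$ events. Given $N(t_0)=k$, the density of exactly $j$ events in $(t_0,t_{j+1}]$, at ages $t_1<\dots<t_j$, is
$$\prod_{i=1}^j q_{k+i-1}(t_i)\ \exp\Big\{-\sum_{i=0}^j\int_{t_i}^{t_{i+1}}q_{k+i}\Big\}.\tag{2}$$
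Condition III also gives $P\{N(t)\ge k\}\le(C\mu)^k/k!$.

## 3 Estimation Procedure and Minimax Risk

### 3.1 Estimation with Fully Known Stratification

We begin with a benchmark, which follows from standard smoothing arguments.

**Proposition 1.** *Assume Conditions I–III and $0<a<A$. Suppose that either the stratum at each recorded event is known, or $a<w$. Then, for every $K$, some estimator satisfies*
$$\sup_{\Theta_K}E|\hat\beta_1(a)-\beta_1(a)|\le C(1+n\mu)^{-\alpha}.$$

In these two settings, the number of later strata does not affect the bound for the first event.

### 3.2 Estimation with Partially Known Stratification

Now let $w<a<A$, so that nobody observed at age $a$ has been followed from birth.

Fix an integer $m>2a/w$. Put $u_l=la/m$ and $I_l=(u_{l-1},u_l]$ for $l=1,\dots,m$, and let $\|f\|_l=\int_{I_l}|f|+|f(u_l)|$. Any two adjacent blocks fit inside one window. For a fixed $z$, we use two kinds of observable quantities:

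- $F_k=P\{N(u_1)=k\}$, for $k\ge0$.
- $G_{lj}(t)$, for $2\le l\le m$, $0\le j<K$ and $t\in I_l$. This is the sub-density of having exactly $j$ events in $I_{l-1}$ and the next event at age $t$.

For two collections $\mathcal G=(F,G)$ and $\tilde{\mathcal G}=(\tilde F,\tilde G)$, define
$$\Delta_j=\min\Big\{1,\ \|F-\tilde F\|_1+\frac{j!}{\mu^j}|F_j-\tilde F_j|+\frac{j!}{\mu^{j+1}}\sum_{l=2}^m\|G_{lj}-\tilde G_{lj}\|_l\Big\},\tag{3}$$
$$\operatorname{dist}(\mathcal G,\tilde{\mathcal G})=\sup_{s-1\le j<K}C_0^{\,j+1}\mu^{j-s+1}\max_{i\le j}\Delta_i.\tag{4}$$
Here $C_0$ is the constant of Lemma 3 in Appendix A. We use the following procedure when $K<\infty$ or $C_0\mu<1$.

**Algorithm 1.**

1. For each $z$, estimate $F$ by the empirical distribution in the cohort of $I_1$. Estimate $G_{lj}$ from the cohort of $I_{l-1}\cup I_l$ by the projection estimator of Lemma 1. Call the result $\hat{\mathcal G}$.
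2. Set $\hat T(z)=\inf_q\{\log q_{s-1}(a)+\operatorname{dist}(\hat{\mathcal G},\mathcal G_q)\}$. The infimum is over the intensity sequences $q$ with $K$ strata that satisfy Condition III, and $\mathcal G_q$ is the collection generated by $q$.
3. Let $\hat\beta_s(a)$ be the least-squares slope of $\hat T(z)$ on $z\in\mathcal Z$.

Step 2 is the Lipschitz extension formula of McShane (1934). Subjects without recorded events enter only through the cohort sizes.

Our main result follows.

**Proposition 2.** *Assume Conditions I–III and $w<a<A$. Put*
$$r_j=\mu^{\,j-s}\Big(1+\frac{n\mu^j}{j!}\Big)^{-\alpha}.$$
*There are constants $c,C>0$ such that, for all $n\ge1$, $\mu\in(0,1]$, $2\le K\le\infty$ and integers $1\le s\le K$,*
$$\sup_{s\le j\le K}c^{\,j}r_j\ \le\ \mathcal R_n^\uparrow\ \le\ \mathcal R_n\ \le\ \sup_{s\le j\le K}C^{\,j}r_j,\tag{5}$$
*where $j$ ranges over integers. Whenever the right side is finite, it bounds the maximum risk of Algorithm 1.*

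Up to a factor exponential in $j$, the quantity $n\mu^j/j!$ is the expected number of subjects with $j$ recorded events. Thus each later stratum $j$ passes its own estimation error down to stratum $s$, discounted by a factor of order $\mu$ for each step.

For fixed $K<\infty$ and $\mu$, the risk has exact order $n^{-\alpha}$, which is $n^{-2/5}$ for two derivatives. For growing $K$, the factorial eventually overcomes the discount.

**Proposition 3.** *Assume Conditions I–III and $w<a<A$. Fix $\mu$ and $s$, and put $k_n=\log n/\log\log n$.*

*(i) If $K=K_n\ge s$ and $K_n/k_n\to\kappa\in[0,\infty]$, then both $\mathcal R_n$ and $\mathcal R_n^\uparrow$ equal $n^{-\alpha(1-\kappa)_++o(1)}$.*

*(ii) If $K=\infty$, then*
$$c\mu\le\liminf_{n\to\infty}(\mathcal R_n^\uparrow)^{1/k_n}\le\limsup_{n\to\infty}\mathcal R_n^{1/k_n}\le C\mu .$$

By part (ii), the uncapped model admits no polynomial minimax rate, for any $\mu$, $L$ and $\nu$. When $\mu<1/C$, the coefficient is nevertheless uniformly consistently estimable, and the risk is $\exp\{-\Theta(k_n)\}$.

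For $s=1$, compare this with Proposition 1. The risk is $O(n^{-\alpha})$ at every age below the window length, and is $n^{-o(1)}$ at every age above it.

## 4 Construction of the Least Favourable Example

A model with $j$ strata is a special case of one with more strata. It therefore suffices to prove the lower bound $c^Kr_K$ for each finite $K\ge s$. In this section $K=1$ is allowed.

### 4.1 The Reference Process

Put $t_0=(a-w)/2$. Fix a smooth non-decreasing function $\varphi$ with $\varphi(0)=0<\varphi'(0)$ and $\varphi=1$ on $[t_0,A]$. Let $v\ge3$ be an odd integer and $V\ge\pi$ a real number. Both are constants, chosen in Lemma 4. Let $M$ be the least odd integer not below $V/\mu$, and set
$$\rho=1+2/v,\qquad \eta=\pi/M,\qquad R=v^2M.$$
Then $\eta/\mu\le\pi/V\le1$ and $1\le R\le v^2(V+2)/\mu$.

For $(\xi,b)\in\{1,\rho\}\times\{0,1\}$, let $\Lambda_{\xi b}(t)=\xi\{\mu t+b\eta\varphi(t)\}$. Consider the mixture of Poisson distributions
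$$p_k(t)=c_\star\sum_{\xi,b}e^{b\xi\eta}\,e^{-\Lambda_{\xi b}(t)}\frac{\Lambda_{\xi b}(t)^k}{k!},\qquad c_\star=(2+e^\eta+e^{\rho\eta})^{-1}.$$
Let $\Pi_k(\xi,b;t)$ be the share of the $(\xi,b)$ term in this sum, extended to $t=0$ by continuity. Define
$$\bar q_k(t)=\sum_{\xi,b}\Pi_k(\xi,b;t)\,\Lambda_{\xi b}'(t).$$
This is the Markovian projection of the mixture, an idea due to Gyöngy (1986); see Larsson and Long (2024) for jump processes.

Differentiation gives $p_k'=\bar q_{k-1}p_{k-1}-\bar q_kp_k$, with $p_{-1}=0$. Hence the counting process with intensities $\bar q_k$ has marginal distributions $p_k(t)$.

Put
$$h_k(t)=e^{-\mu t}+\rho^ke^{-\rho\mu t},\qquad \omega_k=\frac{(\mu t_0)^k+(\mu t_0+\eta)^k}{k!}.$$
Since $\varphi=1$ from $t_0$ onwards,
$$p_k(t_0)=c_\star\omega_kh_k(t_0),\qquad \bar q_k=\frac{\mu h_{k+1}}{h_k}=-\frac{h_k'}{h_k}\quad\text{on }[t_0,A].\tag{6}$$
We also have $c\rho^k\le h_k\le2\rho^k$ and $\|h_k\|_{C^\nu}\le C\rho^k$.

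### 4.2 Two Nearly Indistinguishable Models

Fix a smooth function $0\le\psi\le1$, supported in $(-1,1)$, with $\psi(0)=1$. For a small constant $\epsilon\in(0,1/2]$, define
$$\tau=\min(1,t_0,A-a)\Big(1+\frac{n\mu^K}{K!}\Big)^{-1/(2\nu+1)},\qquad \gamma(t)=\epsilon^K\tau^\nu\psi\Big(\frac{t-a}{\tau}\Big).$$
The function $\gamma$ vanishes on $[0,t_0+w]$. Put $g=\gamma/\{2(R\rho)^{K-1}\}$ and $\sigma_k=\cos\{\pi(k-s+1)/2\}$, and define
$$q_k^\pm=\bar q_k\,\{1\pm g\,\sigma_kR^kh_k\}\quad(k<K),\qquad q_k^\pm=q_{K-1}^\pm\quad(k\ge K).\tag{7}$$
The relative perturbation is at most $\gamma$ in every stratum.

Both hypotheses have the baselines $\lambda_{0,k+1}=q_k^-$. Under $\theta^-$, all coefficients are zero. Under $\theta^+$,
$$\beta_{k+1}=\big(\log(q_k^+/q_k^-),0,\dots,0\big)'.$$

The construction rests on the identity
$$\sum_{k\ge0}\omega_k(\mathrm ix)^k=e^{\mathrm i\mu t_0x}(1+e^{\mathrm i\eta x}).\tag{8}$$
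The right side vanishes whenever $x/M$ is an odd integer. We have chosen $R$ and $\rho$ so that every odd-order term in the expansion of the likelihood involves such an $x$. Averaging over the hidden count then cancels these terms, apart from a remainder caused by the cap at $K$. The even-order terms are common to the two hypotheses. Appendix B makes this precise.

The same calculation applies if all subjects receive $q^+$ or all receive $q^-$, with zero coefficients. The lower bound in (5) therefore also holds for estimating $\log\lambda_{0s}(a)$ in the constant-coefficient models of Prentice, Williams, and Peterson (1981) and Chen, Hu, and Rosychuk (2025), under the stratification and conditions of Section 2.

## 5 Conclusion

Under Conditions I–III and at ages beyond the window length, we have obtained three results. First, the bounds (5) locate the minimax risk jointly in the population size, the number of strata and the event rate. Second, at a fixed event rate the exponent of $n$ falls linearly to zero as the number of strata grows to $\log n/\log\log n$. Third, the polynomial rates available for finitely many strata cannot be extended uniformly to one stratum per event. A better census, a higher fixed order of smoothness and an ordering of the intensities all fail to restore them.

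Some limitations should be noted. The bounds concern the worst case, so they do not contradict limit theorems at a fixed parameter. The constants are not optimized, and for rare events the factorial may dominate only in very large populations. We therefore draw no numerical conclusion about the two-stratum MHED analysis. Algorithm 1 requires $\mu$, $L$, $\nu$ and exact birthdates, and it is not intended for computation.

Two questions remain open here. One is the exact constant in Proposition 3(ii). The other is the risk for $K=\infty$ when events are not rare, where our upper bound is uninformative.

## Appendix A: Proofs of the Upper Bounds

### A.1 Estimating the Observable Quantities

**Lemma 1.** *Suppose that each of $n'$ independent subjects supplies at most one point in a fixed interval $I$, with a common sub-density $G$ satisfying $\|G\|_{C^\nu}\le H$. Then some estimator satisfies*
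$$\sup_{t\in I}E|\hat G(t)-G(t)|\le CH(1+n'H)^{-\alpha}.$$

*Proof.* If $n'H<1$, take $\hat G=0$. Otherwise, divide $I$ into $J=\lceil(n'H)^{1/(2\nu+1)}\rceil$ equal bins. Use the empirical orthogonal projection onto the piecewise polynomials of degree below $\nu$. Its kernel is bounded by $CJ$ and vanishes for arguments in different bins. The bias is therefore at most $CHJ^{-\nu}$ and the variance at most $CHJ/n'$. ∎

By Condition I, a cohort size $n'$ is binomial with a fixed positive success probability. Chebyshev's inequality gives $P(n'<cn)\le C/n$, so
$$E(1+n'x)^{-\alpha}\le C(1+nx)^{-\alpha}\qquad(0<x\le1).\tag{9}$$

*Proof of Proposition 1.* The first event age has sub-density $f(t)=q_0(t)\exp(-\int_0^tq_0)$, with $\|f\|_{C^\nu}\le C\mu$. If the strata are known, partition $(0,a]$ into finitely many intervals shorter than $w$. If $a<w$, use the single interval $(0,a]$. In either case, the first events in each interval can be recognized in its cohort.

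Apply Lemma 1 and (9), and substitute $\hat f$ into $q_0(a)=f(a)/(1-\int_0^af)$. Truncate the denominator below at $e^{-Ae^L}$ and the ratio to $[\mu e^{-L},\mu e^L]$. This estimates $\log q_0(a)$ with mean error at most $C(1+n\mu)^{-\alpha}$. By Condition II, $\beta_1(a)$ is a fixed linear function of these logarithms over $z\in\mathcal Z$. ∎

### A.2 Recovering the Intensities

Define
$$D^l_{jk}=P\{N(u_{l-1})=k,\ N(u_l)-N(u_{l-1})=j\},\qquad f_{lk}(t)=q_k(t)\exp\Big(-\int_{u_{l-1}}^tq_k\Big).$$
The Markov property gives
$$G_{lj}=\sum_{k\ge0}D^{l-1}_{jk}\,f_{l,j+k}.\tag{10}$$

**Lemma 2.** *Under Condition III, for all $j,k\ge0$,*
$$c^{j+1}\frac{\mu^j}{j!}\le D^l_{j0}\le\sum_{k'}D^l_{jk'}\le\frac{(C\mu)^j}{j!},\qquad D^l_{jk}\le C\,\frac{(C\mu)^k}{k!}\,D^l_{j0}.$$

*Proof.* The first set of bounds follows by integrating (2).

For the last bound, consider event ages $t_1<\dots<t_{k+j}$, of which the first $k$ lie in $(0,u_{l-1}]$ and the rest in $I_l$. We have
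$$\sum_{i=1}^j(t_{k+i}-t_i)=\sum_{i=1}^k(t_{j+i}-t_i)\le kA.$$
Each $\log q_i$ is $L$-Lipschitz, so the density of this path is at most
$$(e^L\mu)^k\prod_{i=1}^jq_{i-1}(t_i)\le(e^{L+LA}\mu)^k\prod_{i=1}^jq_{i-1}(t_{k+i}).$$
The last product is at most $e^{Ae^L}$ times the density of the path on $(0,u_l]$ whose only events are $t_{k+1},\dots,t_{k+j}$. Integrating over $t_1,\dots,t_k$ contributes at most $A^k/k!$. Integrating over the remaining ages gives the claim. ∎

The last bound contains no factor exponential in $j$. This is what allows us to treat $K=\infty$.

**Lemma 3.** *There is a constant $C_0$ with the following property. If $K<\infty$ or $C_0\mu<1$, then any two intensity sequences $q,\tilde q$ with $K$ strata that satisfy Condition III obey*
$$|\log q_{s-1}(a)-\log\tilde q_{s-1}(a)|\le\operatorname{dist}(\mathcal G_q,\mathcal G_{\tilde q}).$$

*Proof.* Put $\varepsilon_j=\max_{i\le j}\Delta_i$. For $x\ge1$ and $k<K$, let
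$$\Phi_k(x)=\sup_{k\le j<K}x^{j+1}\mu^{j-k}\varepsilon_j .$$
Since $\mu\le1$ and $\varepsilon_j$ is non-decreasing, for $i,k<K$ and $y\ge1$ we have
$$\Phi_i(x)\le\mu^{-(i-k)_+}\Phi_k(x),\qquad y^{k+1}\Phi_k(x)\le\Phi_k(xy),\qquad\sup_{k\le i<K}(y\mu)^{i-k}\Phi_i(x)\le\Phi_k(xy).\tag{11}$$
By Lemma 2 and (10), the second argument of the minimum in (3) is at most $C^{j+1}$ for two such sequences. It is therefore at most $C^{j+1}\varepsilon_j$.

Let $\delta^l_j=\sum_k|D^l_{jk}-\tilde D^l_{jk}|$. Let $\zeta_l$ be the $\ell^1$ distance between the two laws of $N(u_l)$. We prove by induction on $l$ that, for some constant $x_l\ge1$,
$$\zeta_l\le\Phi_0(x_l),\qquad\delta^l_j\le\frac{\mu^j}{j!}\Phi_j(x_l)\quad(j<K).\tag{12}$$
For $l=1$ this holds because $D^1_{j0}=F_j$ and $D^1_{jk}=0$ for $k\ge1$. Suppose that it holds for $l-1$.

*Step 1: the intensities on $I_l$.* Put $y_k=\mu^{-1}\|f_{lk}-\tilde f_{lk}\|_l$, so that $y_k\le C$. By (10) and (12), for $j<K$,
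$$\frac1\mu\Big\|\sum_kD^{l-1}_{jk}(f_{l,j+k}-\tilde f_{l,j+k})\Big\|_l\le\frac{\mu^j}{j!}\big\{C^{j+1}\varepsilon_j+C\Phi_j(x_{l-1})\big\}.$$
Divide by $D^{l-1}_{j0}$ and apply Lemma 2. If $K$ is finite, also combine the terms with $j+k\ge K-1$, which all contain the same function. We obtain constants $x',C_1\ge1$ such that
$$y_j\le\Phi_j(x')+\sum_{j<i<K}(C_1\mu)^{i-j}y_i\qquad(j<K).$$
For $j=K-1$ the sum is empty, because all terms have been combined.

Let $Y_k=\sup_{k\le j<K}(3C_1\mu)^{j-k}y_j$. We shall take $C_0\ge3C_1$, so $Y_k$ is finite. The last display and (11) give $Y_k\le\Phi_k(3C_1x')+Y_k/2$.

Now $q_k(t)=f_{lk}(t)/(1-\int_{u_{l-1}}^tf_{lk})$, and the denominator is at least $c$. Hence, for a constant $x''$,
$$e_k:=\mu^{-1}\|q_k-\tilde q_k\|_l\le Cy_k\le\Phi_k(x'')\qquad(k<K).\tag{13}$$
For $k\ge K$ we have $e_k=e_{K-1}$.

*Step 2: the counts at the end of $I_l$.* Write $D^l_{jk}=P\{N(u_{l-1})=k\}\,Q_{kj}$, where $Q_{kj}$ is the integral of (2) over the ordered $j$-tuples in $I_l$. Changing one factor of (2) at a time gives
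$$|Q_{kj}-\tilde Q_{kj}|\le C^{j+1}\frac{\mu^j}{j!}\sum_{i=0}^je_{k+i}.$$
By (11) and (13), for any $k'<K$ and $i\le j$, we have $e_{k+i}\le\mu^{-k-(j-k')_+}\Phi_{k'}(x'')$. Moreover $\sum_kP\{N(u_{l-1})=k\}\mu^{-k}\le C$ and $\tilde Q_{kj}\le(C\mu)^j/j!$. Thus, for all $j\ge0$ and $k'<K$,
$$\delta^l_j\le C^{j+1}\frac{\mu^j}{j!}\big\{\zeta_{l-1}+\mu^{-(j-k')_+}\Phi_{k'}(x'')\big\}.$$
Taking $k'=j$ gives the second part of (12). Taking $k'=0$ and using $\zeta_l\le\sum_j\delta^l_j$ gives the first part.

The number $m$ of steps is a constant. At $l=m$, (13) bounds $\mu^{-1}|q_{s-1}(a)-\tilde q_{s-1}(a)|$. Since both intensities are at least $\mu e^{-L}$, the lemma follows for a sufficiently large $C_0$. ∎

### A.3 The Upper Bound in Proposition 2

We take $C>C_0$ in (5). If $K=\infty$ and $C_0\mu\ge1$, the right side of (5) is infinite and there is nothing to prove.

Otherwise, dist is a pseudometric that is continuous in the product topology. The infimum in Algorithm 1 can then be restricted to a countable set, so $\hat T(z)$ is measurable. For the true $q$, Lemma 3 and the triangle inequality give
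$$|\hat T(z)-\log q_{s-1}(a)|\le\operatorname{dist}(\hat{\mathcal G},\mathcal G_q).$$

By Lemma 2 and (10), Lemma 1 applies to $G_{lj}$ with $H=C^{j+1}\mu^{j+1}/j!$. Given a cohort size $n'\ge1$, we also have $E|\hat F_j-F_j|\le(F_j/n')^{1/2}$, where $F_j\le(C\mu)^j/j!$. For an empty cohort, put $\hat F=0$. Together with (9), these bounds show that the discrepancies between $\hat{\mathcal G}$ and $\mathcal G_q$ satisfy
$$E\Delta_j\le C^{j+1}\Big\{1+\frac{n\mu^{j+1}}{(j+1)!}\Big\}^{-\alpha}.$$

The sequence $\mu^j/j!$ is non-increasing. Bounding the supremum and the maximum in (4) by sums therefore yields
$$E\operatorname{dist}(\hat{\mathcal G},\mathcal G_q)\le\sum_{s\le j\le K}C^jr_j\le\sup_{s\le j\le K}(2C)^jr_j.$$
Step 3 of the algorithm is a fixed linear map that returns $\beta_s(a)$ from the true logarithms. This proves the upper bound. ∎

## Appendix B: Proofs of the Lower Bound and of Proposition 3

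### B.1 The Two Models Are Admissible

**Lemma 4.** *The constants $v$ and $V$ can be chosen so that $\theta^\pm\in\Theta_K^\uparrow$ for every sufficiently small constant $\epsilon$.*

*Proof.* Until $v$ and $V$ are fixed, the constants below do not depend on them.

Put $\ell(t)=\log\{1+\eta\varphi(t)/(\mu t)\}$. The function $\varphi(t)/t$ is smooth and positive on $[0,A]$, and $\eta/\mu\le1$. Hence $|\ell^{(i)}|\le C\ell$ for $1\le i\le\nu$. The derivatives of $e^{-k\ell}$ up to order $\nu$ are then bounded by $C(1+k\ell)^\nu e^{-k\ell}\le C$, uniformly in $k$.

The shares $\Pi_k(\xi,b;t)$ are proportional to
$$(\xi/\rho)^k\exp\{b\xi\eta-\Lambda_{\xi b}(t)-(1-b)k\ell(t)\}.$$
These four functions have bounded $C^\nu$ norms, and the one with $(\xi,b)=(\rho,1)$ is at least $c$. So $\|\Pi_k(\xi,b;\cdot)\|_{C^\nu}\le C$. Since $\|\Lambda_{\xi b}'/\mu-1\|_{C^\nu}\le C(1/v+1/V)$, we can choose $v$ and $V$ so that
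$$\|\log(\bar q_k/\mu)\|_{C^\nu}\le L/2\quad\text{for all }k.$$

Enlarge $V$ so that $(\pi/V)\max\varphi'\le\rho-1$. Both $\Lambda_{\xi b}(t)$ and $\Lambda_{\xi b}'(t)$ are then non-decreasing along the list $(1,0),(1,1),(\rho,0),(\rho,1)$. For $t>0$, $\Pi_{k+1}$ is proportional to $\Pi_k\Lambda_{\xi b}$. Chebyshev's sum inequality therefore gives $\bar q_{k+1}\ge\bar q_k$.

On $[t_0,A]$, (6) gives the stronger bound
$$\frac{\bar q_{k+1}}{\bar q_k}=1+\frac{(\rho-1)^2\rho^ke^{-(1+\rho)\mu t}}{h_{k+1}^2}\ge1+c\rho^{-k}.$$
The relative perturbation in (7) is supported in $[t_0,A]$ and has $C^\nu$ norm at most $C\epsilon^K$. For small $\epsilon$, Condition III thus holds for $q^\pm$. Also, for small $\epsilon$,
$$(1+c\rho^{-K})(1-\epsilon^K)\ge1+\epsilon^K\quad\text{for all }K\ge1,$$
so the ordering is preserved. Under $\theta^\pm$, every subject has the intensities $q^+$ or $q^-$. ∎

### B.2 The Two Models Are Close

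**Lemma 5.** *Let $x>0$ be such that $x/M$ is an odd integer. Let $\tilde\sigma$ be a real sequence with $|\tilde\sigma_k|\le1$ and $\tilde\sigma_{k+2}=-\tilde\sigma_k$. Then, for every integer $\bar k\ge1$,*
$$\Big|\sum_{k<\bar k}\omega_k\tilde\sigma_kx^k\Big|\le2\,\omega_{\bar k}\,x^{\bar k}.$$

*Proof.* For $y\ge0$, Taylor's formula gives $|e^{\mathrm iy}-\sum_{k<\bar k}(\mathrm iy)^k/k!|\le y^{\bar k}/\bar k!$. Apply this at $y=\mu t_0x$ and at $y=(\mu t_0+\eta)x$. The two exponentials cancel by (8), so $|\sum_{k<\bar k}\omega_k(\mathrm ix)^k|\le\omega_{\bar k}x^{\bar k}$. Finally, $\tilde\sigma_k=\operatorname{Re}\{(\tilde\sigma_0-\mathrm i\tilde\sigma_1)\,\mathrm i^k\}$. ∎

**Lemma 6.** *Let $P^\pm$ be the law of the event ages in $(t_0,A]$ under $q^\pm$, with $N(t_0)$ unobserved. Then*
$$\chi^2(P^+,P^-)\le C^K\frac{\mu^K}{K!}\int\gamma^2 .$$

*Proof.* Fix a path $t_0<t_1<\dots<t_j\le t_{j+1}=A$ with $j$ events, and let $f^\pm$ be its density under $P^\pm$. Put
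$$\bar k=(K-j)_+,\qquad\Gamma=\sum_{i=1}^j\gamma(t_i)+\int\gamma .$$
The law of $N(t_0)$ is the same under $q^+$ and $q^-$. We split $f^+-f^-$ according to the hidden count $k=N(t_0)$.

*Hidden counts $k\ge\bar k$.* Their total probability is at most $(C\mu)^{\bar k}/\bar k!$. All intensities are at most $C\mu$, and $|q_i^+-q_i^-|\le C\mu\gamma$ for every $i$. The two densities (2) therefore differ by at most $C^{j+1}\mu^j\Gamma$. These counts contribute at most $C^{K+j}\mu^{j+\bar k}\Gamma/\bar k!$ to $|f^+-f^-|$.

*Hidden counts $k<\bar k$.* Here $k+j\le K-1$, so the cap plays no role, and $P\{N(t_0)=k\}=p_k(t_0)$. By (6), the density (2) for $\bar q$ telescopes to $\mu^jh_{k+j}(A)/h_k(t_0)$. The joint density of $k$ and the path under $q^\pm$ is therefore
$$c_\star\mu^j\,\omega_k\,h_{k+j}(A)\,\Xi_k(\pm1),$$
where
$$\Xi_k(y)=\prod_{i=1}^j\big\{1+y\,\sigma_{k+i-1}R^{k+i-1}g(t_i)h_{k+i-1}(t_i)\big\}\ \exp\Big\{-y\mu\sum_{i=0}^j\sigma_{k+i}R^{k+i}\int_{t_i}^{t_{i+1}}g\,h_{k+i+1}\Big\}.$$
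For every $k\ge0$, define $\Xi_k^*(y)$ by the same formula, with each $\sigma$ replaced by $1$ and the minus sign in the exponent replaced by a plus sign.

Expand $h_{k+j}(A)\,\Xi_k(y)$ in powers of $y$. As a function of $k$, each factor $h$ is a non-negative combination of $1$ and $\rho^k$. The coefficient of $y^d$ is thus a finite sum of terms $U\tilde\sigma_kx^k$, in which:

- $U\ge0$ does not depend on $k$;
- $\tilde\sigma$ is, up to sign, a product of $d$ shifts of $\sigma$;
- $x=R^d\rho^{d'}$ for an integer $0\le d'\le d+1$.

The coefficient of $y^d$ in $h_{k+j}(A)\,\Xi_k^*(y)$ is the sum of the corresponding terms $Ux^k$.

Only odd $d$ contribute to $\Xi_k(1)-\Xi_k(-1)$. For odd $d$ we have $\tilde\sigma_{k+2}=-\tilde\sigma_k$. Also $2d\ge d'$, so
$$x/M=v^{2d-d'}(v+2)^{d'}M^{d-1}$$
is an odd integer. Lemma 5 applies to every term. Summing the resulting bounds, and using $\bar k+j=K$, gives
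$$\Big|\sum_{k<\bar k}\omega_kh_{k+j}(A)\{\Xi_k(1)-\Xi_k(-1)\}\Big|\le4\,\omega_{\bar k}\,h_K(A)\,\{\Xi^*_{\bar k}(1)-1\}.$$

By the definition of $g$ and the bound $h_k\le2\rho^k$,
$$\Xi^*_{\bar k}(1)\le\prod_{i=1}^j\{1+\gamma(t_i)\}\ \exp\Big(\mu R\rho^2\int\gamma\Big).$$
Since $\mu R\le C$ and $\gamma\le1$, this gives $\Xi^*_{\bar k}(1)-1\le C^{j+1}\Gamma$. Moreover $\omega_{\bar k}\le2(C\mu)^{\bar k}/\bar k!$ and $h_K(A)\le2\rho^K$.

*Combining the two parts.* We have shown that
$$|f^+-f^-|\le C^{K+j}\,\frac{\mu^{j+\bar k}}{\bar k!}\,\Gamma .$$
By (2), $f^-\ge c^{j+1}\mu^j$. By the Cauchy–Schwarz inequality, the integral of $\Gamma^2$ over the ordered $j$-tuples is at most $C^{j+1}(j!)^{-1}\int\gamma^2$. Using $\mu^{\bar k}/\bar k!\le1$, we obtain
$$\chi^2(P^+,P^-)\le\Big\{\sum_{j\le K}\frac{C^{K+j}\mu^K}{j!\,(K-j)!}+\sum_{j>K}\frac{C^{K+j}\mu^j}{j!}\Big\}\int\gamma^2\le C^K\frac{\mu^K}{K!}\int\gamma^2 .\qquad∎$$

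### B.3 The Lower Bound in Proposition 2

Condition on the complete census, whose law is the same under $\theta^+$ and $\theta^-$. Subjects whose first covariate is zero have the same law under both hypotheses. So do subjects with $C_{L_i}<t_0$, because their windows end before age $t_0+w$. The record of any other subject is a function of a path with law $P^+$ or $P^-$.

By Lemma 6, the Kullback–Leibler divergence between the two laws of all the data is at most
$$n\chi^2(P^+,P^-)\le C^K\epsilon^{2K}\,\frac{n\mu^K}{K!}\,\tau^{2\nu+1}\le(C\epsilon^2)^K.$$
This is at most $1/2$ for a small constant $\epsilon$. Pinsker's inequality then bounds the total variation distance by $1/2$.

Since $\sigma_{s-1}=1$, the two values of $\beta_s(a)$ are separated by
$$\log\frac{q^+_{s-1}(a)}{q^-_{s-1}(a)}\ge2g(a)R^{s-1}h_{s-1}(a)\ge c\,(R\rho)^{s-K}\epsilon^K\tau^\nu\ge c^Kr_K .$$
The last step uses $R\rho\le C/\mu$.

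By Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), every estimator has mean error at least one quarter of this separation under one of the two hypotheses. By Lemma 4, both belong to $\Theta_K^\uparrow$. The reduction at the start of Section 4 completes the proof. ∎

### B.4 Proof of Proposition 3

If $j/k_n\to x<\infty$, then Stirling's formula gives $j!=n^{x+o(1)}$, while $c^j$, $C^j$ and $\mu^j$ are all $n^{o(1)}$. Also $\mathcal R_n\le C$, because Conditions II and III bound $\beta_s(a)$.

(i) For $\kappa<1$, both sides of (5) are $n^{-\alpha(1-\kappa)+o(1)}$. For $\kappa\ge1$, the term $j=\min(K_n,\lceil k_n\rceil)$ gives $\mathcal R_n^\uparrow\ge n^{-o(1)}$.

(ii) Fix $\delta\in(0,1)$. For $j=\lceil(1+\delta)k_n\rceil$ we have $n\mu^j/j!\to0$, so eventually $\mathcal R_n^\uparrow\ge(c\mu)^j/2$.

The upper bound is immediate if $C\mu\ge1$. If $C\mu<1$, the terms of (5) with $j\ge(1-\delta)k_n$ are at most $\mu^{-s}(C\mu)^{(1-\delta)k_n}$. The remaining terms are at most $n^{-\alpha\delta+o(1)}$, which is eventually smaller. Take $k_n$-th roots and let $\delta\to0$. ∎
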